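\documentclass[conference, letterpaper, onecolumn]{IEEEtran}

\usepackage{mathtools, amssymb}
\def\A{\mathsf A} \def\C{\mathsf C} \def\G{\mathsf G} \def\T{\mathsf T}
\def\EE{\mathbb E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{On Shortest Common Supersequences of Random Strands
\\ and a Square-Root Threshold in DNA Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least time in which an array-based synthesizer can write a pool of DNA strands is the length $S$ of their shortest common supersequence. Take $n$ independent uniform strands of length $\ell\to\infty$ over a fixed alphabet of size $q\ge3$. We prove that, with high probability, $S=\frac{q+1}2\ell-\Theta(\ell/n)$ if $n=o(\sqrt\ell)$, and $S=\frac{q+1}2\ell+(1+o(1))\sqrt{\frac{q^2-1}6\,\ell\ln(n/\sqrt\ell)}$ if $n/\sqrt\ell\to\infty$ and $\ln n=o(\ell)$. In both ranges a linear-time algorithm attains the bound. The binary alphabet behaves differently: there $\lim_\ell\EE S/\ell=\frac32-\frac{3+o(1)}{n\ln2}(8/9)^{n/2}$ as $n\to\infty$.
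\end{abstract}

\section{Introduction}

A DNA synthesizer offers one letter per unit of time, and each strand on the array takes it or lets it pass. Following Wang and Chin \cite{WC24}, we call the sequence of offered letters the \emph{master lineup}, or just the lineup. A pool can be written exactly when every strand $x$ is a subsequence of the lineup $M$, denoted $x\preccurlyeq M$.

Work on coding for synthesis, starting with Lenz et al.\ \cite{LLR20}, mostly fixes a \emph{cyclic} lineup such as $\A\C\G\T\A\C\G\T\dotsm$. Wang and Chin let the lineup vary, and bounded the number of $n$-tuples that fit into some lineup of length $t$. We ask how large $t$ must be before these tuples include almost all tuples of length-$\ell$ strands. This is the time needed to write compressed or encrypted data, and it tells us how much a freely chosen lineup saves.

The closest earlier results are as follows. Jiang and Li \cite{JL95} showed that $n=\ell$ random DNA strands need expected time $2.5\ell\pm O(\ell^{0.707})$. Makarychev et al.\ \cite[Theorems~3.1--3.3]{MRR22} proved that, with high probability, the time lies between
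\[
(2.5-\sqrt{21/n})\,\ell
\quad\text{and}\quad
2.5\ell+3\sqrt{\ell\log\max(n,\ell)}.
\]
They also proved that it is at least $2.5\ell+\frac15\sqrt{\ell\log(n/5\ell)}$ when $5e^{45}\ell\le n\le5\ell e^{4\ell/25}$. For $n=\ell$, these bounds leave even the sign of the second-order term open. Elishco and Huleihel \cite{EH23} proved first-order optimality of the cyclic lineup for run-length-limited strands. For fixed $n$, Dan\v c\'\i k \cite{Dan98} bounded the coefficient of $\ell$. The analogous coefficient for longest common subsequences of binary strings is $\frac12+\Theta(n^{-1/2})$, by Li, Ren, and Wen \cite{LRW25}.

\subsection{Problem statements}

Fix an alphabet $\Sigma$ of size $q$. Let $x^1,\dotsc,x^n$ be independent and uniform on $\Sigma^\ell$, and let $S$ be the length of their shortest common supersequence.

\begin{question}\label{q1}
How large is $S$, beyond its leading term?
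\end{question}

We reach the answer through five smaller questions.

\begin{question}\label{q2}
How much does a fixed lineup lose each time it breaks its cyclic order?
\end{question}

\begin{question}\label{q3}
How much can be gained by changing the order after looking at the strands?
\end{question}

\begin{question}\label{q4}
How differently can two similar lineups treat the same strand?
\end{question}

\begin{question}\label{q5}
Can any lineup do substantially better than the answer to Question~\ref{q3}?
\end{question}

\begin{question}\label{q6}
What happens for $q=2$, where there is only one cyclic order?
\end{question}

Each of these is settled in the section that carries its number.

\subsection{The answer to Question~\ref{q1}}

Put $\mu\coloneqq(q+1)/2$ and $\sigma^2\coloneqq(q^2-1)/12$. The limit $\gamma_{q,n}\coloneqq\lim_{\ell\to\infty}\EE S/\ell$ exists by subadditivity. ``Whp'' means with probability tending to $1$ as $\ell\to\infty$, where $n$ may depend on $\ell$. The positive constants $c$ and $C$ may change from line to line, and depend only on $q$ unless we say otherwise.

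\begin{theorem}\label{main}
Fix $q\ge3$.
\begin{itemize}
\item[(a)] If $n=o(\sqrt\ell)$, then whp $\mu\ell-C\ell/n\le S\le\mu\ell-c\ell/n$. In particular, $\gamma_{q,n}=\mu-\Theta(1/n)$.
\item[(b)] If $n/\sqrt\ell\to\infty$ and $\ln n=o(\ell)$, then whp
\[
S=\mu\ell+(\sigma+o(1))\sqrt{2\ell\ln(n/\sqrt\ell)}.
\]
\end{itemize}
Both upper bounds are attained by a randomized algorithm that uses $O(n\ell)$ arithmetic operations.
\end{theorem}

In the range of (b), a cyclic lineup needs time $\mu\ell+(\sigma+o(1))\sqrt{2\ell\ln n}$. So choosing the lineup is worth as much as discarding about $\sqrt\ell$ of the slowest strands. In the setting of Jiang and Li, $q=4$ and $n=\ell$, we get
\[
S=2.5\ell+(1+o(1))\sqrt{1.25\,\ell\ln\ell},
\]
and the second-order term of the cyclic lineup is too large by a factor of $\sqrt2$.

\begin{theorem}\label{binary}
Let $q=2$.
\begin{itemize}
\item[(a)] As $n\to\infty$, $\displaystyle\gamma_{2,n}=\frac32-\frac{3+o(1)}{n\ln2}\Bigl(\frac89\Bigr)^{n/2}$.
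\item[(b)] If $\ln n/\ln\ln\ell\to\infty$ and $\ln n=o(\ell)$, then whp $S=\mu\ell+(\sigma+o(1))\sqrt{2\ell\ln n}$.
\end{itemize}
\end{theorem}

\section{Answering Question~\ref{q2}}

From now on each strand is continued to an infinite random sequence. Lineups may contain a \emph{wildcard} $*$ that matches every letter.

For a lineup $W$, let $\Phi_W(p)$ be the largest $p'\ge p$ with $x_{p+1}\dotsm x_{p'}\preccurlyeq W$. We abbreviate $\Phi_W(0)$ to $\Phi_W$, and write $\Phi^i_W$ for strand $x^i$. These maps are nondecreasing in $p$ and compose under concatenation. They do not decrease when symbols are inserted into $W$.

The greedy embedding of $x$ is a \emph{walker} on the positions of $W$. It starts at $\tau_0=0$, and in step $k$ it jumps to the next position $\tau_k$ that holds $x_k$ or $*$.

\subsection{Standard tools}

On a cyclic lineup the step lengths $d_1,d_2,\dotsc$ are iid uniform on $\{1,\dotsc,q\}$, with mean $\mu$ and variance $\sigma^2$. On any wildcard-free lineup, continued cyclically, the $q$ possible step lengths are distinct. Hence, as observed in \cite{MRR22},
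\begin{equation}\label{dom}
\Pr[\Phi_M<\ell]\ge\Pr[d_1+\dotsb+d_\ell>t]
\qquad\text{for every }M\in\Sigma^t.
\end{equation}
The moderate deviation principle \cite[Theorem~3.7.1]{DZ98} gives
\begin{equation}\label{mdp}
\Pr[d_1+\dotsb+d_\ell>\mu\ell+\sigma y\sqrt\ell]=e^{-(1+o(1))y^2/2}
\qquad\text{if }y\to\infty\text{ and }y=o(\sqrt\ell).
\end{equation}
We use Azuma's inequality in the following form. Suppose a martingale starts at $0$ and its increments are bounded in absolute value by predictable $\beta_k$ with $\sum\beta_k^2\le V$. Then its absolute value ever reaches $y$ with probability at most $2e^{-y^2/2V}$.

\subsection{The clock of a lineup}

Suppose $W$ ends in a wildcard, and continue it with wildcards forever. The walker lands on every wildcard. So $\Phi_W$ is the step at which it reaches the end of $W$, and this is a stopping time. Define the \emph{weight} and the \emph{clock} of $W$ by
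\[
\omega(W)\coloneqq\EE\Phi_W,\qquad G(s)\coloneqq\omega(W)-\omega(W_{>s}),
\]
where $W_{>s}$ omits the first $s$ symbols. Beyond the end of $W$, let $G$ grow by $1$ per position. Weight is additive over lineups that end in wildcards.

The clock is nondecreasing, and conditioning on the next letter shows that $G(\tau_k)-k$ is a martingale. The $q$ equally likely clock increments are nonnegative with mean $1$, so they lie in $[0,q]$.

Note that $\Phi_W\ge\ell$ forces $G(\tau_\ell)\le\omega(W)$. So if fixed lineups $W^1,\dotsc,W^n$ have average weight at most $\ell-\Delta$, with $\Delta>0$, Azuma's inequality for the sum of the $n$ clocks gives
\begin{equation}\label{light}
\Pr[\Phi^i_{W^i}\ge\ell\text{ for all }i]\le2e^{-cn\Delta^2/\ell}.
\end{equation}

A \emph{cyclic piece} is a contiguous part of a cyclic lineup. Its \emph{type} is the cyclic order of that lineup. If several orders fit, we choose one.

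\begin{lemma}\label{linear}
If positions $a+1,\dotsc,b$ of $W$ form a cyclic piece, then
\[
|G(s+1)-G(s)-1/\mu|\le Ce^{-c(b-s)}\qquad\text{for }a\le s<b.
\]
\end{lemma}

\begin{IEEEproof}
Let $\delta(s)\coloneqq G(s+1)-G(s)-1/\mu$. It is bounded, because the walker can step from $s$ to $s+1$. For $a\le s\le b-q$, the martingale property reads $\sum_{u=0}^{q-1}(q-u)\delta(s+u)=0$. Run backward from $b$, this recurrence has characteristic polynomial $qz^{q-1}+(q-1)z^{q-2}+\dotsb+1$. By the Enestr\"om--Kakeya theorem its roots have modulus at most $(q-1)/q$.
\end{IEEEproof}

\subsection{The price of a break}

Cyclic lineups have the most subsequences; see \cite{WC24} and the references there. We need a quantitative relative of that fact.

\begin{lemma}\label{price}
Let $\kappa(M)$ be the least number of cyclic pieces into which $M\in\Sigma^t$ can be cut. Then
\[
\omega(M*)\le t/\mu-c\kappa(M)+C.
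\]
\end{lemma}

\begin{IEEEproof}
Continue $M$ with a cyclic lineup instead of wildcards. The expected number of steps needed to pass position $t$ is still $\omega(M*)$, and the walker then stands at a position at most $t+q$. Let $\mu+e(u)$ be the mean step length from position $u$, so that $e(u)\ge0$. Summing over these steps gives
\[
\mu\,\omega(M*)+\EE\sum_{k:\,\tau_k\le t}e(\tau_k)\le t+q.
\]

Call $u\le t$ \emph{slow} if the next $q$ letters are not distinct. The longest step from a slow $u$ has some length $d>q$, and $e(u)\ge(d-q)/q$. Thus $e(u)\ge1/q$, and a step from $u$ leaves behind at most $d\le Ce(u)$ slow positions.

A step from a non-slow $u$ is uniform on the next $q$ positions. So the number of slow positions it jumps over is at most $q$ times the probability of landing on one. Together, these facts show that the number of slow positions is at most $C\,\EE\sum e(\tau_k)$.

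A word whose equal letters are at least $q$ apart is a cyclic piece. Cut $M$ greedily into such words. A cut just before position $s\ge q$ makes $s-q$ slow. Hence there are at least $\kappa(M)-q$ slow positions.
\end{IEEEproof}

\section{Answering Question~\ref{q3}}

This section proves the upper bounds of Theorem~\ref{main}. Let $q\ge3$, identify $\Sigma$ with $\mathbb Z/q\mathbb Z$, and put $\Lambda\coloneqq\ln(3+n/\sqrt\ell)$.

\subsection{The intuition}

A break costs each strand $O(1)$ time. In return, we may run the next $T$ letters forward or backward, whichever suits a chosen group of $m$ strands. Each member then gains about $\sqrt{T/m}$. With $\sqrt\ell$ breaks we can therefore help about $\sqrt\ell$ strands.

Makarychev et al.\ \cite{MRR22} already used the backward order, with one order per batch. Our schedule of shrinking groups follows the idea of Kim and Roche's multistage majority algorithm for the binary perceptron \cite{KR98}.

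\subsection{Helping one group}

If a strand has received $N$ letters by time $t$, its \emph{deficit} is $t-\mu N$. The strand is complete when its deficit is at most $t-\mu\ell$.

A \emph{block} of length $T\ge q$ offers either $1,2,3,\dotsc$ or $-1,-2,-3,\dotsc$. Let $d_k^+$ and $d_k^-$ be the step lengths of a strand's unwritten letters under these two options. The pairs $(d_k^+,d_k^-)$ are iid. The difference $d_k^+-d_k^-$ is symmetric, and it is not identically zero because $q\ge3$.

Put $B\coloneqq\lfloor T/q\rfloor$. A block with \emph{focus} $F\subseteq\{1,\dotsc,n\}$ works as follows.
\begin{itemize}
\item Choose the sign that minimizes the sum of $d_1^\pm+\dotsb+d_B^\pm$ over the strands in $F$. Ties go to $+$.
\item Let every strand take letters until its elapsed time in the block first exceeds $T-q$. It then idles until the block ends.
\end{itemize}
Each strand takes at least $B$ letters, so the choice looks only at letters that get written. The unwritten letters stay independent and uniform.

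\begin{lemma}\label{steer}
Let $m\ge1$, and let $F$ be determined by the past, with $|F|\le m$. Then $K$ blocks of length $T$ with focus $F$ raise the deficit of strand $i$ by at most
\[
qK-cK\sqrt{T/m}\cdot\mathbf 1_{i\in F}+\zeta^i,
\]
where $\EE[e^{\lambda\zeta^i}\mid\text{past}]\le e^{C\lambda^2KT}$ for all real $\lambda$.
\end{lemma}

\begin{IEEEproof}
One block raises the deficit by at most $q+U$, where $U$ is the sum of $d_k-\mu$ over the letters taken. For $i\notin F$, optional stopping gives $\EE U=0$.

For $i\in F$, only the first $B$ terms contribute to the mean. By symmetry among the strands of $F$,
\[
\EE U=-\frac1{2|F|}\,\EE\Bigl|\sum_F\sum_{k\le B}(d_k^+-d_k^-)\Bigr|\le-c\sqrt{T/m}.
\]
The last step uses $\EE|X|\ge(\EE X^2)^{3/2}/(\EE X^4)^{1/2}$.

The variable $U$ equals one of two martingales with bounded increments, each stopped within $T$ steps. So $U-\EE U$ is sub-Gaussian with variance proxy $CT$. The blocks are independent, and we let $\zeta^i$ be the sum of the $K$ centered variables.
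\end{IEEEproof}

\subsection{Helping every straggler}

Put $m_s\coloneqq2^{-6s}\sqrt\ell$.

\begin{lemma}\label{clean}
Let $s_0\to\infty$ and $n\le\sqrt\ell\exp(2^{s_0})$. Suppose that, after some blocks,
\begin{itemize}
\item each deficit exceeds $\theta+y$ with probability at most $e^{-cy^2/\ell}$, for all $y\ge0$, and
\item whp at most $m_{s_0}$ deficits exceed $\theta$.
\end{itemize}
Then further blocks bring all deficits to at most $\theta+\sqrt\ell$ whp. Their total length $t'$ is $o(\ell)$ and depends only on $s_0$ and $\ell$.
\end{lemma}

\begin{IEEEproof}
Run one stage for each $s\ge s_0$ with $m_s\ge1$. Stage $s$ has $K_s\coloneqq\lfloor2^{-s}\sqrt\ell\rfloor$ blocks, each of length $K_s$. Define thresholds by
\[
\theta_{s_0}\coloneqq\theta,\qquad
\theta_{s+1}\coloneqq\theta_s+qK_s+2^{-s/4}\sqrt\ell.
\]
For large $s_0$ they stay below $\theta+\sqrt\ell$. Let $F_s$ be the set of strands whose deficit exceeds $\theta_s$ when stage $s$ is due. The stage has focus $F_s$ if $|F_s|\le m_s$, and empty focus otherwise.

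Suppose $|F_s|\le m_s$ and $i\in F_{s+1}$. By Lemma~\ref{steer}, one of two things happened.
\begin{itemize}
\item The noise $\zeta^i$ of stage $s$ exceeded $2^{-s/4}\sqrt\ell$. This has probability at most $\exp(-c2^{3s/2})$.
\item The strand began the stage with deficit above $\theta_s+c2^{3s/2}\sqrt\ell$. Its excess over $\theta_s$ is at most its initial excess over $\theta$ plus its noises in the earlier stages. So this has probability at most $2\exp(-c8^s)$.
\end{itemize}
Markov's inequality now gives
\[
\Pr\bigl[|F_s|\le m_s,\ |F_{s+1}|>m_{s+1}\bigr]\le3\cdot2^{6(s+1)}\exp(2^s-c2^{3s/2}).
\]
The sum over $s\ge s_0$ tends to $0$. So whp $F_s$ is empty for the first $s\ge s_0$ with $m_s<1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bounds in Theorem~\ref{main}]
(a) Take $s_0=\lfloor\frac16\log_2(\sqrt\ell/n)\rfloor$, so that $n\le m_{s_0}$. Let $T=An$ for a large integer constant $A$. Let $K$ be the least integer with $KT+t'\ge\mu\ell-K+\sqrt\ell$, so $K=\Theta(\ell/n)$.

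Open with $K$ blocks of length $T$ focused on all strands. By Lemma~\ref{steer}, the hypotheses of Lemma~\ref{clean} hold with $\theta=-K$. So whp every strand is complete at time
\[
KT+t'\le\mu\ell-K+\sqrt\ell+T+1\le\mu\ell-c\ell/n.
\]

(b) Take $s_0=\lceil\log_2\Lambda\rceil$ and
\[
\theta=q+\sigma\sqrt{2(\ell+\sqrt\ell)(\Lambda+7\ln\Lambda)},\qquad
t=\lceil\mu\ell+\theta+\sqrt\ell\rceil.
\]
Open with one block of length $t-t'$ and empty focus. A deficit above $\theta+y$ requires $\sum_{k\le N}(d_k-\mu)>\theta-q+y$ for some $N\le\ell+\sqrt\ell$. The product formula for $\sinh$ gives
\[
\EE e^{\lambda(d_1-\mu)}=\frac{\sinh(q\lambda/2)}{q\sinh(\lambda/2)}\le e^{\sigma^2\lambda^2/2}.
\]
By Doob's maximal inequality, such a deficit has probability at most $e^{-\Lambda}\Lambda^{-7}e^{-cy^2/\ell}$. The expected number of deficits above $\theta$ is thus at most $\sqrt\ell\,\Lambda^{-7}=o(m_{s_0})$. By Lemma~\ref{clean}, whp $S\le t$.

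A block of length $T$ takes $O(nT)$ operations, which gives the running time.
\end{IEEEproof}

\section{Answering Question~\ref{q4}}

Fix an integer $r$. In this section and the next, constants may also depend on $r$.

A \emph{brick} consists of $r$ cyclic pieces, possibly empty, followed by a nonempty run of wildcards. The run also counts as a piece. A \emph{wall} is a concatenation of bricks, with its pieces and their types remembered. Two walls with equally many bricks are \emph{$z$-close} if corresponding cyclic pieces have the same type, and the clocks at the ends of corresponding pieces differ by at most $z$.

\subsection{The intuition}

Let one strand walk on two close walls. The gap $D$ between the clocks hardly moves while the walkers are in corresponding pieces. It picks up variance $O(D)$ at each boundary, as a critical branching process does in each generation. A sparse supply of extra wildcards makes the process subcritical, and large gaps then become polynomially unlikely.

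\subsection{A tail bound}

Two walkers read the same strand simultaneously. A walker that stands on a wildcard or at position $0$ may be told to \emph{wait}, that is, to ignore a letter. We treat position $0$ as a piece of its own.

\begin{lemma}\label{variation}
Let $W$ and $W'$ be $z$-close, with $z\ge1$. Fix a piece of $W'$. Consider the steps in which both walkers move, the walker on $W'$ starts in that piece, and the clocks start at most $z$ apart. In these steps the two clock increments differ by at most predictable amounts $\beta_k$ with $\sum\beta_k^2\le Cz$.
\end{lemma}

\begin{IEEEproof}
Suppose first that the walkers are in corresponding pieces, at distances $d$ and $d'$ from the ends. In cyclic pieces, both stand on the letter just read. In either kind of piece they therefore advance equally far whenever $d,d'\ge q$. By Lemma~\ref{linear}, we may take $\beta_k=C(e^{-cd}+e^{-cd'})$. Both distances decrease in every such step, so these steps contribute $O(1)$.

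Otherwise take $\beta_k=q$. By closeness, the clock on $W'$ is then within $2z$ of its value at one of the two ends of the piece. By Lemma~\ref{linear}, the piece has at most $Cz$ such positions.
\end{IEEEproof}

\begin{lemma}\label{tail}
If $W$ and $W'$ are $z$-close walls with $w$ bricks and $z\ge1$, then
\[
\Pr[\Phi_W>\Phi_{W'}+4z]\le Ce^{-cz/w}.
\]
\end{lemma}

\begin{IEEEproof}
The difference of the clocks is a martingale. Stop it when its absolute value exceeds $z$ or when $W'$ is finished. By Lemma~\ref{variation} and Azuma's inequality with $V=Cwz$, the former has probability at most $2e^{-cz/w}$.

Otherwise the clock on $W$ is at least $\omega(W)-2z$ at step $\Phi_{W'}$. By Azuma's inequality again, $\lfloor4z\rfloor$ more steps finish $W$ except with probability $Ce^{-cz}$.
\end{IEEEproof}

\subsection{Sparse wildcards close the gap}

Given an integer $g\ge1$, let $W^+$ be $W$ with one more wildcard appended to bricks $g,2g,3g,\dotsc$. Let $W[b]$ be $W$ without its first $b$ bricks.

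\begin{lemma}\label{drift}
Let $W$ and $W'$ be $z$-close walls with $w$ bricks, where $z$ is a positive integer. Let $p_b$ be the number of letters written by the first $b$ bricks of $W'^+$. Except with probability
\[
C(gz/w)^{c/g}+Cwe^{-cz/g},
\]
we have $\Phi_{W[b]}(p_b+z)\le p_w+w/g$ for all $0\le b\le w$ simultaneously.
\end{lemma}

\begin{IEEEproof}
Put $u\coloneqq w/(4g)$ and $a\coloneqq c_1/g$, for a small constant $c_1\le1$. We may assume $z\ge4q$ and $(z/u)^a\le1/(q+4)$, since otherwise the claim is trivial. In particular, $u\ge(q+4)z$.

\emph{Two walkers.}
The \emph{leader} walks on $W'$ and waits one step at the ends of bricks $g,2g,\dotsc$. It thus stands at the end of brick $b$ after step $p_b$. The \emph{follower} walks on $W$. For each $b\ge0$, it waits at the end of brick $b$ until step $p_b+z$ is over, where brick $0$ ends at position $0$. By monotonicity, it suffices to show that the follower finishes by step $p_w+4u$.

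Define
\[
D\coloneqq\text{leader's clock}-\text{follower's clock}-(q+2)z,\qquad
Y\coloneqq z+\max(D,0).
\]
Call a step \emph{active} if it starts with $D>-z$. While the follower waits, the leader's clock is at most $(q+1)z$ ahead, so $D\le-z$. Hence the follower moves in every active step. An inactive step starts and ends with $D\le0$.

\emph{Rounds.}
Start a new \emph{round} with each waiting step of the leader. There are at most $2w/g$ rounds. In a given round, let $y$ be the initial value of $Y$. Stop the process when $Y$ leaves $[y/2,2y]$ or at step $p_w$, whichever comes first.

Before we stop, the clocks are at most $Cy$ apart in active steps. A round covers $O(g)$ pieces. So by Lemma~\ref{variation}, the increments of $D$ in the active steps of a round have bounds satisfying
\begin{equation}\label{round}
\textstyle\sum\beta_k^2\le Cgy.
\end{equation}
These increments have conditional mean $0$, except that the leader's waiting step has mean $-1$.

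For $Y$ to leave $[y/2,2y]$, the value of $D$ must change by at least $y/2$ over consecutive active steps. The sum of the round's mean-zero increments then oscillates by at least $y/2-q\ge y/4$. By \eqref{round} and Azuma's inequality, this has probability at most $2e^{-cz/g}$. So the probability that it happens in some round is at most $Cwe^{-cz/g}$.

\emph{A potential.}
Let $f(D)\coloneqq0$ for $D\le0$, and
\[
f(D)\coloneqq(D+z)^{1+a}-z^{1+a}-(1+a)z^aD\qquad\text{for }D\ge0.
\]
Then $f'(D)=(1+a)(Y^a-z^a)$ is continuous. Throughout a round, including the step at which we stop, $Y\ge y/4$ and hence $f''\le8ay^{a-1}$. By Taylor's formula and \eqref{round}, the conditional expected change of $f(D)$ in a round is at most
\[
-(1+a)(y^a-z^a)+Cagy^a.
\]
The first term comes from the waiting step. If that step is absent or inactive, then $y=z$ and the term is zero, as it should be.

For small $c_1$ the displayed quantity is at most $2z^a$. So $\EE f(D)\le16z^au$ when we stop. We also have $f(u)\ge u^{1+a}-2z^au\ge u^{1+a}/2$. Hence we stop with $D\ge u$ with probability at most $32(z/u)^a$.

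\emph{The finish.}
In the remaining case $D<u$ at step $p_w$. The follower's clock is then at least $\omega(W)-u-(q+3)z\ge\omega(W)-2u$. The follower never waits after step $p_w+z$, so it has at least $3u$ moves before the deadline. By Azuma's inequality, they suffice except with probability $2e^{-cu}\le2e^{-cz}$.
\end{IEEEproof}

\section{Answering Question~\ref{q5}}

This section proves the lower bounds of Theorem~\ref{main}. Discarding at most half of the strands, we assume that $n$ is a power of two.

\subsection{The intuition}

By Lemma~\ref{price}, a good lineup has few breaks. A plain union bound pays a logarithm for the location of each break, and so misses the order $1/n$.

We instead round the locations in stages, in the spirit of chaining \cite{Dud67}. At each stage, sparse wildcards compensate for most of the rounding error. A strand that still falls behind gets a private run of wildcards, called a kick. Lemma~\ref{drift} lets an isolated kick be absorbed at the next stage, so kicks do not accumulate.

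\subsection{From lineups to walls}

Fix $\varepsilon\in(0,1]$ and $t\le q\ell$, and put $K_0\coloneqq\max(\ell/n,\sqrt\ell)$. Turn each $M\in\Sigma^t$ into a wall as follows.
\begin{itemize}
\item Cut $M$ into at most $\kappa(M)+t/n$ cyclic pieces, each of length at most $n$.
\item Group the pieces $r$ at a time and append one wildcard to each group.
\item Pad with empty pieces, and with bricks made of empty pieces and one wildcard. Stop when the number $K$ of bricks is at least $K_0$ and is divisible by a prescribed integer. That integer is at most $\sqrt\ell$ and is chosen later.
\end{itemize}
Let $\mathcal W_K$ be the set of resulting walls with $K$ bricks.

We have $K\le\kappa(M)/r+(q+3)K_0$. Applied to each brick, Lemma~\ref{price} bounds the weight of the wall by $t/\mu-c\kappa(M)+CK$, with $c$ and $C$ independent of $r$. So we may fix $r=r(q,\varepsilon)$ so large that
\begin{equation}\label{weight}
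\omega(W)\le t/\mu-2K/\varepsilon+CK_0\qquad\text{for all }W\in\mathcal W_K.
\end{equation}

\subsection{Rounding in stages}

Define
\[
h_j\coloneqq(j!)^3,\qquad w_j\coloneqq n2^{-h_j},\qquad z_j\coloneqq w_jh_{j+1}^2.
\]
Let $j_*$ be a large constant. In this subsection $j\ge j_*$ satisfies $w_j\ge\sqrt n$, and $w_j$ divides $K$. Let $J\ge j$ be the largest index with $w_J\ge\sqrt n$.

Divide a wall into \emph{$j$-windows} of $w_j$ consecutive bricks. A \emph{$j$-kick} appends $z_j$ wildcards to a $j$-window. A window may receive several kicks.

For $j<J$, call two walls of $\mathcal W_K$ \emph{$j$-equivalent} if they have the same types and the same values of $\lfloor G/w_{j+1}\rfloor$ at all piece ends. Let $R_j(W)$ be a fixed representative of the class of $W$, and let $R_J(W)\coloneqq W$. The partitions are nested, so $R_{j+1}(W)$ is $j$-equivalent to $W$ and determines $R_j(W)$.

A piece advances the clock by at most $qn$. Hence
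\begin{equation}\label{classes}
R_j\text{ takes at most }e^{CKh_{j+1}}\text{ values}.
\end{equation}
This also holds for $j=J$, because $|\mathcal W_K|\le(Cn)^{rK}$ and $n<4^{h_{J+1}}$.

The \emph{level-$j$ wildcards} are the following additions to every $j$-window: two wildcards on every $j^2$th brick, and $\lceil2w_j/j^2\rceil$ more on the last brick. Let $W^{(j)}$ be $R_j(W)$ with the wildcards of levels $j,\dotsc,J-1$. At most $5K/(j-1)$ wildcards are added in this way.

Now let $j<J$. Let $V$ be a $j$-window of $W^{(j+1)}$, and let $\hat V$ be the same window of $W^{(j)}$. For $k\ge0$, let $m(k)$ be the least integer $m\ge0$ such that
\[
\Phi_{\hat V}+mz_j\ge\Phi_U
\quad\text{for every $U$ obtained by adding $k$ $(j+1)$-kicks to $V$.}
\]

\begin{lemma}\label{window}
With $\lambda\coloneqq2h_j$, we have $\sum_{k\ge0}\EE e^{\lambda(m(k)-3k/4)}\le1+Ce^{-h_j}$.
\end{lemma}

\begin{IEEEproof}
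We show that, for integers $u\ge1$,
\begin{equation}\label{kicks}
\Pr\bigl[m(k)\ge\lfloor k/2\rfloor+u\bigr]\le e^{-3\lambda u}.
\end{equation}
This gives $\EE e^{\lambda m(k)}\le e^{\lambda\lfloor k/2\rfloor}(1+e^{-\lambda})$, and summing over $k$ proves the lemma.

Let $V'$ be $\hat V$ without its level-$j$ wildcards. Then $V$ and $V'$ are $2w_{j+1}$-close, and hence $z_{j+1}$-close.

First let $k\le1$ and $u=1$. Apply Lemma~\ref{drift} twice, with $g=j^2$, $z=z_{j+1}$, and $w=w_j$.
\begin{itemize}
\item The pair $(V,V)$ gives $\Phi_U\le\Phi_{V^+}+w_j/j^2$ for every $U$ with at most one kick. Indeed, at most $p_b+z$ letters have been written after a kick at brick $b$.
\item The pair $(V^+,V'^+)$, with $b=0$, gives $\Phi_{V^+}\le\Phi_{V'^{++}}+w_j/j^2$.
\end{itemize}
Together these say that $m(k)=0$. For large $j_*$ we have
\[
j^2z_{j+1}/w_j\le2^{-h_{j+1}/2},\qquad z_{j+1}/j^2\ge\sqrt n\ge2^{h_j}.
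\]
So the failure probability is at most $Ce^{-cjh_j}+Cne^{-c\sqrt n}\le e^{-3\lambda}$.

In all other cases $m\coloneqq\lfloor k/2\rfloor+u-1$ is at least $1$, so $k\le3m$ and $u\le2m$. There are at most $2^{3mh_{j+1}}$ choices of $U$. Each is $(k+1)z_{j+1}$-close to $V'$, and hence $(mz_j/4)$-close. By Lemma~\ref{tail},
\[
\Pr[m(k)>m]\le2^{3mh_{j+1}}\cdot Ce^{-cmh_{j+1}^2}\le e^{-6\lambda m}\le e^{-3\lambda u}.
\]
This proves \eqref{kicks}.
\end{IEEEproof}

\begin{proposition}\label{net}
With probability at least $1-e^{-K}$, the following holds for every $W\in\mathcal W_K$. There are walls $W^1,\dotsc,W^n$, each obtained from $W^{(j)}$ by adding $j$-kicks, such that $\Phi^i_{W^i}\ge\Phi^i_W$ for all $i$. The total number of kicks in the $n$ walls is at most $CKj^6$.
\end{proposition}

\begin{IEEEproof}
At level $J$ no kicks are needed. We show how to pass from level $j+1$ to level $j$. The same argument applies at every level between $j$ and $J$.

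Fix a value of $R_{j+1}(W)$. Fix also an array of integers $k^i_v\ge0$, indexed by strands $i$ and $j$-windows $v$. For strand $i$, define $P_0\coloneqq0$ and
\[
P_v\coloneqq\Phi^i_{\hat V_v}(P_{v-1})+m^i_vz_j,
\]
where $m^i_v$ is $m(k^i_v)$ for window $v$, computed from the letters after $P_{v-1}$.

By monotonicity, $W^{(j)}$ with $m^i_v$ $j$-kicks in each window $v$ writes at least as much of $x^i$ as $W^{(j+1)}$ with $k^i_v$ $(j+1)$-kicks in each window $v$. This holds wherever the latter kicks are placed.

Each $P_v$ is the first term of the progression $\Phi^i_{\hat V_v}(P_{v-1})+z_j\{0,1,\dotsc\}$ that is at least as large as finitely many stopping times. So $P_v$ is a stopping time, and $m^i_v$ is known by then. The variables $m^i_v$ are therefore independent.

There are $2^{h_j}K$ pairs $(i,v)$. Lemma~\ref{window} and \eqref{classes} give
\[
\EE\sum_{R_{j+1}(W)}\ \sum_{(k^i_v)}\exp\Bigl(\lambda\sum_{i,v}\bigl(m^i_v-\tfrac34k^i_v\bigr)\Bigr)
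\le e^{CKh_{j+2}}(1+Ce^{-h_j})^{2^{h_j}K}\le e^{CKh_{j+2}}.
\]
Apply Markov's inequality and note that $h_{j+2}/h_j\le Cj^6$. Except with probability $e^{-Kh_{j+2}}$, every representative and every array satisfy
\[
\sum_{i,v}m^i_v\le\frac34\sum_{i,v}k^i_v+CKj^6.
\]
In particular this holds for the random array produced by the previous level.

Iterating down from $J$ leaves at most $CK\sum_{s\ge j}(3/4)^{s-j}s^6\le CKj^6$ kicks. The failure probabilities add up to at most $e^{-K}$.
\end{IEEEproof}

\subsection{The union bound}

\begin{IEEEproof}[Proof of the lower bounds in Theorem~\ref{main}]
Recall that $\Lambda=\ln(3+n/\sqrt\ell)$. Let $j$ be the least index $j\ge j_*$ with $w_j\le\sqrt\ell$. Then $h_{j+2}\le C\Lambda^2$. This is clear for $j=j_*$. For $j>j_*$ it follows from $h_{j+2}\le h_{j-1}^2$ and $h_{j-1}<\log_2(n/\sqrt\ell)$.

We claim that, for each $K\ge K_0$, there is a deterministic list of at most $e^{C\Lambda^2K}$ tuples $(W^1,\dotsc,W^n)$ with these properties.
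\begin{itemize}
\item[(i)] Each tuple has average weight at most $t/\mu-K/\varepsilon+CK_0$.
\item[(ii)] In each tuple, all but $C\Lambda^2K$ of the walls consist of $t$ letters and at most $2K$ wildcards.
\item[(iii)] Whp, if $S\le t$, then some tuple on some list \emph{succeeds}, meaning that $\Phi^i_{W^i}\ge\ell$ for all $i$.
\end{itemize}

If $w_j<\sqrt n$, then $\ln n\le C\Lambda^2$. We simply list $(W,\dotsc,W)$ for all $W\in\mathcal W_K$.

Otherwise take $w_j$ as the prescribed divisor of $K$, and list all tuples of the form described in Proposition~\ref{net}. There are at most $e^{CKj^6h_j}\le e^{CKh_{j+2}}$ ways to put at most $CKj^6$ kicks into $2^{h_j}K$ slots. Together with \eqref{classes}, this bounds the size of the list. The average number of wildcards added to $R_j(W)$ is at most
\[
\frac{5K}{j-1}+\frac{CKj^6z_j}n\le K
\]
for large $j_*$. So (i) follows from \eqref{weight}. Property (ii) holds for every wall without kicks. Property (iii) follows from the proposition, since $\sum_{K\ge K_0}e^{-K}\to0$.

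It remains to show that whp no listed tuple succeeds.

(a) Take $\varepsilon=1$ and $t=\lfloor\mu\ell-A\ell/n\rfloor$ for a large constant $A$. We may assume $t>0$. Here $\Lambda\le2$ and $K_0=\ell/n$. By (i), the bound \eqref{light} applies with $\Delta=K+AK_0/(2\mu)$, and $n\Delta^2/\ell\ge2AK/\mu$. So some tuple succeeds with probability at most $\sum_{K\ge K_0}2e^{CK-cAK}\to0$.

(b) Fix $\eta\in(0,1)$. Put
\[
y\coloneqq\sigma\sqrt{2\ell\Lambda},\qquad
\varepsilon\coloneqq\eta/(8q),\qquad
t\coloneqq\lfloor\mu\ell+(1-\eta)y\rfloor.
\]
Here $\Lambda\to\infty$, $K_0=\sqrt\ell$, and $n\ge e^\Lambda\sqrt\ell/2$.

Suppose $K\ge2\varepsilon y$. By (i), the average weight is at most $\ell+y-K/\varepsilon\le\ell-K$. By \eqref{light}, a tuple succeeds with probability at most $2\exp(-ce^\Lambda K)$. The sum over all such lists tends to $0$.

Suppose $K<2\varepsilon y$. Then at least $n/2$ walls are as in (ii). In each of them, replace every wildcard by all $q$ letters. This gives a wildcard-free lineup that writes at least as much and has length at most $\mu\ell+(1-\eta/2)y$. By \eqref{dom} and \eqref{mdp}, each of these strands fails independently with probability at least $e^{-(1-\eta/2)\Lambda}$. So a tuple succeeds with probability at most $\exp(-\frac14e^{\eta\Lambda/2}\sqrt\ell)$. These lists hold only $\exp(C\Lambda^{5/2}\sqrt\ell)$ tuples in total.

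Thus whp $S>t$. Since $\eta$ is arbitrary and $\Lambda\sim\ln(n/\sqrt\ell)$, the proof is complete.
\end{IEEEproof}

\section{Answering Question~\ref{q6}}

Let $q=2$. Put $\rho\coloneqq2\sqrt2/3$ and $\delta_n\coloneqq2\rho^n/(n\ln2)$. Theorem~\ref{binary}(a) is equivalent to
\begin{equation}\label{speed}
\frac3{2\gamma_{2,n}}=1+(1+o(1))\delta_n.
\end{equation}

\subsection{Repeats and signs}

Embed a strand greedily in $\A\C\A\C\dotsm$, and let $\tau_\ell$ be the position of its $\ell$th letter. For $y\ge0$, let $\xi_y=-1$ if position $y+1$ is used, and $\xi_y=+1$ if it is not. With the states ordered $(+,-)$, define
\[
Q_0\coloneqq\begin{pmatrix}0&1\\1/2&1/2\end{pmatrix},\qquad
Q_1\coloneqq\frac1{\sqrt2}\begin{pmatrix}1&1\\0&1\end{pmatrix}.
\]
The signs form a Markov chain with transition matrix $Q_0$. Its stationary law is $\pi=(1/3,2/3)$, and its second eigenvalue is $-1/2$. Note that
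\begin{equation}\label{tilt}
\pi(\xi)\,2^{\xi/2}=\rho/2\qquad\text{for both values of }\xi.
\end{equation}

For $M\in\Sigma^t$, put $M_0\coloneqq\C$, and call $s$ a \emph{repeat} if $M_s=M_{s-1}$. Let $y_0\coloneqq0$. Let $y_s\coloneqq y_{s-1}+1$ at a non-repeat, and $y_s\coloneqq y_{s-1}+1+\xi_{y_{s-1}}$ at a repeat. We say that the repeat \emph{reads} the sign $\xi_{y_{s-1}}$.

By induction, the first $s$ letters of $M$ and the first $y_s$ letters of $\A\C\A\C\dotsm$ end in the same letter and write the same prefix of the strand. So $M$ completes the strand if and only if $y_t\ge\tau_\ell$. The \emph{gain} $y_t-t$ is the sum of the signs read.

\subsection{Lower bounds}

Put $\psi(M)\coloneqq\EE\,2^{(y_t-t)/2}$.

\begin{lemma}\label{moment}
If $M$ has $K$ repeats, then $\psi(M)\le\frac32\cdot0.99^K$. Moreover, as $n\to\infty$ and uniformly in $t$,
\[
\sum_{M\in\Sigma^t}\psi(M)^n\le(3/2)^n\exp\bigl((1+o(1))\rho^nt\bigr).
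\]
\end{lemma}

\begin{IEEEproof}
Start from $v=(1,1)^\top$ and scan $M$ backward. Multiply $v$ by $Q_1$ at a repeat and by $Q_0$ elsewhere. At the end, $\psi(M)=(\frac12,\frac12)v\le\frac32\pi v$.

Let $\alpha\coloneqq v_+/v_-$. The two matrices act as follows.
\begin{itemize}
\item $Q_0$ preserves $\pi v$ and maps $\alpha$ to $2/(\alpha+1)$. This multiplies $(\alpha-1)/(\alpha+2)$ by $-1/2$.
\item $Q_1$ maps $\alpha$ to $\alpha+1$. It multiplies $\pi v$ by the decreasing function $\varphi(\alpha)\coloneqq\frac{\alpha+3}{\sqrt2(\alpha+2)}$.
\end{itemize}
So if the scan meets a repeat with ratio $\alpha$, it meets the next one with ratio at least $2/(\alpha+2)$.

A repeat with ratio at least $1/2$ contributes a factor at most $\varphi(1/2)<0.99$. Any other repeat is preceded in the scan by one with ratio above $2$. The two together contribute at most $\varphi(0)\varphi(2)=15/16<0.99^2$. These pairs are disjoint, which proves the first claim.

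Now group the repeats into maximal clusters in which consecutive repeats are at most $n$ apart. The first repeat scanned in a cluster has ratio $1+O(2^{-n})$, so it contributes $\rho(1+O(2^{-n}))$. By the same pairing, $k$ further repeats in the cluster contribute at most $0.99^k$. They can be placed in at most $n^k$ ways.

Hence, after taking $n$th powers, the clusters ending at a given position contribute at most
\[
(1+o(1))\rho^n\sum_{k\ge0}(n\cdot0.99^n)^k=(1+o(1))\rho^n
\]
in total. Each of the $t$ positions ends at most one cluster, and the second claim follows.
\end{IEEEproof}

By Markov's inequality, with probability at least $1-1/t$, every $M\in\Sigma^t$ satisfies
\[
\ln\sqrt2\cdot\sum_i(y^i_t-t)\le(1+o(1))\rho^nt+n+\ln t.
\]
For fixed $n$, a common supersequence needs $\sum_iy^i_t\ge\sum_i\tau^i_\ell$, and the right side is whp asymptotic to $\frac32n\ell$. Letting $\ell\to\infty$ proves ``$\le$'' in \eqref{speed}.

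\begin{IEEEproof}[Proof of Theorem~\ref{binary}(b)]
The cyclic lineup gives the upper bound, by \eqref{mdp}. For the lower bound, fix $\eta\in(0,1)$ and a large constant $A$. Put
\[
t\coloneqq\lfloor\mu\ell+(1-\eta)\sigma\sqrt{2\ell\ln n}\rfloor,\qquad k\coloneqq\lceil A\ln\ell\rceil.
\]
By \eqref{mdp}, the expected number of strands with $\tau_\ell>t+A\ln n$ is at least $n^\eta$, which is much larger than $k$. So whp there are $k$ such strands.

A lineup of length $t$ that completes them has $K\ge A\ln n$ repeats and gives each of them a positive gain. By Lemma~\ref{moment}, the probability that such a lineup gives a positive gain to some $k$ strands is at most
\[
\sum_{K\ge A\ln n}(2\ell)^Kn^k\bigl(\tfrac32\cdot0.99^K\bigr)^k\le\sum_{K\ge1}0.99^{Kk/3}\to0.
\]
So whp $S>t$.
\end{IEEEproof}

\subsection{The matching construction}

Useful repeats occur about once in $\rho^{-n}$ steps. Each one shifts the strands against one another, and so changes which later repeats are useful. The options therefore resemble a branching random walk. We use the second moment method with a barrier, as is customary for such processes \cite{Bra78}.

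Fix $\varepsilon\in(0,1)$ and let $n\to\infty$. Let $N$ be an even integer nearest to $\ln^2n$, and put $t\coloneqq\lceil N\rho^{-n}\rceil$. Let $\Gamma$ be an even integer nearest to $(1-\varepsilon)N/\ln\sqrt2$.

A \emph{candidate} is a set of $N$ repeats in $\{1,\dotsc,t\}$ that are more than $2n$ away from each other and from $0$. Let $\Gamma_j$ be the total gain of the $n$ strands after its $j$th repeat. The candidate is \emph{good} if
\[
-n^{2/3}\le\Gamma_j\le-\sqrt n\quad\text{for }1\le j<N,
\qquad\text{and}\qquad\Gamma_N=\Gamma.
\]

\begin{lemma}\label{good}
A good candidate exists with probability $1-o(1)$, uniformly in the initial states of the $n$ chains.
\end{lemma}

\begin{IEEEproof}
A repeat at time $s$ reads signs whose indices are within $N$ of $s$. A sign at least $n/2$ places beyond everything exposed has conditional law $(1+O(2^{-n/2}))\pi$. So, for $O(N)$ repeats that are more than $n$ apart, we may treat all signs as iid with law $\pi$. This changes probabilities by a factor $1+o(1)$. Let $Z$ be the number of good candidates.

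\emph{First moment.}
By \eqref{tilt}, a candidate is good with probability $(1+o(1))\rho^{nN}2^{-\Gamma/2}\beta$, where $\beta$ is the same probability for fair signs. To bound $\beta$, prescribe the path as follows.
\begin{itemize}
\item $\Gamma_1$ takes a fixed value of the right parity in $[-\sqrt n-2,-\sqrt n]$. This has probability at least $c/\sqrt n$.
\item The next $N-2$ increments sum to $0$ and have no positive partial sum. Every sequence with sum $0$ has a cyclic shift of this kind, so the probability is at least $c/(N\sqrt{nN})$.
\item The last increment lands on $\Gamma$. This has probability at least $c/\sqrt n$.
\end{itemize}
Going below $-n^{2/3}$ has probability at most $2\exp(-n^{1/3}/2N)$. So $\beta\ge n^{-2}$ for large $n$. There are $(1+o(1))t^N/N!$ candidates, and hence $\EE Z\ge e^{\varepsilon N}n^{-3}\to\infty$.

\emph{Pairs without collisions.}
Let distinct candidates $M$ and $M'$ agree on their first $j$ repeats and differ at the next one. A \emph{collision} is a later repeat of $M'$ together with a repeat of $M$ at distance at most $n$.

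Pairs with no collision and $j=0$ contribute at most $(1+o(1))(\EE Z)^2$ to $\EE Z^2$.

Suppose there is no collision, $j\ge1$, and both candidates are good. The last $N-j$ repeats of $M'$ must then gain at least $\sqrt n$. By \eqref{tilt} and Markov's inequality, this has probability at most $\rho^{n(N-j)}2^{-\sqrt n/2}$ for iid signs. Given $M$, there are at most $t^{N-j}$ choices of $M'$. So these pairs contribute at most $2N(N+1)^N2^{-\sqrt n/2}\,\EE Z=o(\EE Z)$.

\emph{Pairs with collisions.}
Suppose $u$ repeats of $M'$ are \emph{isolated}, meaning farther than $n$ from all repeats of $M$. The number of such pairs is at most
\[
t^{N+u}(3nN)^N=\rho^{-n(N+u)}e^{o(n)}.
\]
For one strand, define a product $\Pi$ of $N+u$ factors. The first collision, reading $\xi$ and $\xi'$, contributes $2^{(\xi+\xi')/4}$. Every other repeat of $M$, and every isolated repeat of $M'$, contributes $2^{\xi/2}$ for the sign $\xi$ that it reads.

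If both candidates are good, every repeat has total gain at least $-2n^{2/3}$. The product of $\Pi$ over the strands is then at least $e^{-o(n)}$. So both are good with probability at most $e^{o(n)}(\EE\Pi)^n$.

Different factors sit more than $n$ apart in time. Expose them in order. Each ordinary factor has conditional mean $\rho(1+O(2^{-n/2}))$. For the collision, write
\[
2^{(\xi+\xi')/4}=\tfrac12(2^{\xi/2}+2^{\xi'/2})-\tfrac12(2^{\xi/4}-2^{\xi'/4})^2.
\]
Its conditional mean is at most $\rho(1+O(2^{-n/2}))$. Two distinct terms of the stationary chain differ with probability at least $1/3$. So the mean is at most $\rho-c$ whenever the two signs have different indices.

If the collision is between the $(j+1)$th repeats of both candidates, the indices always differ. Otherwise the preceding factor belongs to only one of the candidates, and at most one value of its sign makes the indices equal. By \eqref{tilt}, the other value carries a $1/2+o(1)$ share of that factor's mean.

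In both cases $\EE\Pi\le(1-c)\rho^{N+u}$. So all pairs with collisions together contribute $e^{o(n)}(1-c)^n=o(1)$.

Altogether $\EE Z^2\le(1+o(1))(\EE Z)^2$, which proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{binary}(a)]
It remains to prove ``$\ge$'' in \eqref{speed}. Build the lineup in epochs of length $t+n$. In each epoch, use the lexicographically first good candidate, or no repeats if there is none.

This choice looks only at the signs from each strand's current index $y$ to $y+t+N$. The next epoch starts at least two indices beyond these. Since $Q_0^2$ is positive, the arrays of inspected signs form an irreducible finite Markov chain.

Permuting the strands preserves this chain, and hence its unique stationary law. By the ergodic theorem and Lemma~\ref{good}, every strand almost surely has the same long-run gain per unit of time, namely
\[
\frac{(1-o(1))\Gamma}{n(t+n)}=(1-\varepsilon-o(1))\delta_n.
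\]
Since $\tau_\ell/\ell\to3/2$ and $\varepsilon$ is arbitrary, \eqref{speed} follows.
\end{IEEEproof}

\section{Conclusion}

We measured what a data-dependent master lineup saves on uniformly random strands over a fixed alphabet. Question~\ref{q2} put a constant price on each break of the cyclic order. Question~\ref{q3} showed that, with at least three letters, this price is worth paying for the slowest $\sqrt\ell$ or so strands. Questions~\ref{q4} and~\ref{q5} gave the matching lower bounds. Question~\ref{q6} showed that with two letters the saving per letter is exponentially small in $n$, and found its exact asymptotics.

Three things remain undetermined: the constant in $\Theta(\ell/n)$, the behavior inside the window $n\asymp\sqrt\ell$, and the binary case when $n$ grows at most polylogarithmically in $\ell$.

\end{document}
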